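\documentclass[english]{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\D}{\mathbf{D}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\td}{\tilde d}
\newcommand{\pia}{\textbf{\emph{(Proof in Appendix)}} }

\title{The Price of Hidden Labels in Estimating the Size of a Network from a Random Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Karbasi and Crawford estimate the number of vertices of a stochastic blockmodel from $n$ randomly sampled vertices, using their induced subgraph, their total degrees and their block labels. We ask how much accuracy must be lost when the labels are not observed. Let $\kappa$ be the ratio of the largest to the smallest expected degree, and let $\rho\le 1/2$ be the largest edge probability. We assume that the number of blocks is fixed, that at most half of the network is sampled, that every block and every neighborhood has at least $\log^2 n$ sampled members in expectation, and that each block is large compared with its members' degree within the sample. We give an estimator that uses no labels and solves one linear system. On each such model its error is within a factor $O(\kappa^{1/4}+\rho\sqrt\kappa)$ of the two-point lower bound for estimators that do see the labels. We then prove that no estimator can improve the order of this factor when $n\rho\ge\max\{\kappa^3,\log^4n\}$, by constructing large networks with six blocks. In the densest example, a labelled sample gives relative error $O(n^{-5/6})$, while an unlabelled sample forces error $\Omega(n^{-2/3})$.
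\end{abstract}

\section{Introduction}

When a network cannot be enumerated, its size can be inferred by comparing the edges inside a random sample with the edges that leave it. Chen, Karbasi and Crawford \cite{ckc} study this task in the stochastic blockmodel (SBM). Their Bayesian method \textsc{Pulse} outperforms the network scale-up method (NSUM) in simulations. Unlike NSUM, it requires the block label of every sampled vertex, and labels can be much harder to obtain than edges or degrees.

\textbf{Hidden populations.} Respondents can report how many peers they know and which other respondents are among them. The blocks that describe their network need not correspond to any trait they could report.

\textbf{Online networks.} A service may display friend counts and friendships. Communities are usually inferred from the edges, and a small sample may contain too few edges to recover them.

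Earlier analyses do not, to our knowledge, measure what the labels contribute. The theorems of \cite{ckc} concern the bias of NSUM and the existence of posterior moments. Cheng, Eck and Crawford \cite{cec} give the large-sample behavior of NSUM in Erd\H{o}s--R\'enyi graphs, and Kurant, Butts and Markopoulou \cite{kbm} propose related estimators based on induced edges. D\'iaz-Aranda et al.\ \cite{diaz} bound the error of scale-up estimates of prevalence. Beretta, Chakrabarty and Seshadhri \cite{bcs} give worst-case query bounds for estimating the number of vertices when one may also visit random neighbors.

In this paper we show that the value of the labels is governed by the degree ratio $\kappa$ and the largest edge probability $\rho$, through the factor
\[
\Phi=\kappa^{1/4}+\rho\sqrt{\kappa}.
\]
Fix the number of blocks and assume the regularity conditions \eqref{eq:reg} below. Our label-free estimator comes within $O(\Phi)$ of a lower bound that applies to all labelled estimators, including \textsc{Pulse}, at the model that generated the data (Theorems~\ref{thm:lab} and~\ref{thm:upper}). It needs no separation between blocks and does not try to recover them. Our main construction shows that $\Phi$ is the right order whenever $n\rho\ge\max\{\kappa^3,\log^4 n\}$, already for six blocks and sufficiently large populations (Theorem~\ref{thm:sharp}). The term $\kappa^{1/4}$ comes from weak block structure that is difficult to exploit without labels. The term $\rho\sqrt\kappa$ comes from the variance of the degrees.

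Several ingredients have precedents. The two-point benchmark follows Donoho and Liu \cite{dl} and its local form in Cai and Low \cite{cl}. Each reported degree acts as one weak moment condition, and the exponent $1/4$ is a relative of the square-root threshold for many weak instruments found by Chao and Swanson \cite{cs} and Mikusheva and Sun \cite{ms}. Our estimator borrows sample splitting from that literature \cite{ak} and fitted weights from survey calibration \cite{ds}. Estimating a binomial size from a variance is classical \cite{opz}, as is the sensitivity of size estimates to hidden heterogeneity \cite{link}. All proofs are in the appendix.

\section{Problem Formulation}

A $K$-block model $\theta$ consists of block sizes $N_1,\dots,N_K$ with sum $N$ and a symmetric matrix $(p_{ij})$. Each vertex $v$ has a type, or label, $t(v)$. The edge indicators $A_{uv}$ are independent with means $p_{t(u)t(v)}$. We draw a sample $W$ of $n$ vertices uniformly without replacement and index them by the order of the draw. As in \cite{ckc}, $V_i$ is the number of sampled vertices of type $i$, and the \emph{pendant degree} $\td(v)$ is the number of neighbors of $v$ outside $W$.

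The \emph{unlabelled data} $\D^\circ$ are the induced subgraph $G(W)$ and the total degrees $d(v)$, $v\in W$. They determine the pendant degrees. The \emph{labelled data} $\D$ also include $(t(v):v\in W)$. Put
\[
\pi_i=\frac{N_i}{N},\quad n_i=n\pi_i,\quad s_i=\sum_j n_jp_{ij},\quad
\kappa=\frac{\max_i s_i}{\min_i s_i},\quad \rho=\max_{i,j}p_{ij}.
\]
Apart from the exclusion of loops, $s_i$ is the expected degree within the sample of a type-$i$ vertex, and $Ns_i/n$ is its expected total degree. We call $\theta$ \emph{regular} if
\begin{equation}\label{eq:reg}
\rho\le\tfrac12,\qquad n\le \tfrac N2,\qquad \min\{n_i,s_i\}\ge\log^2n
\quad\text{and}\quad N_i\ge C_0s_i\quad\text{for all }i.
\end{equation}
The constant $C_0=C_0(K)$ is fixed in Theorem~\ref{thm:lab}. The last condition ensures that rounding a block size to an integer has little effect on the data.

To describe what labelled data allow at $\theta$, let $\omega(\theta)$ be the supremum of $|N'/N-1|$ over all $K$-block models $\theta'$, of size $N'$, such that the laws of $\D$ under $\theta$ and $\theta'$ are within total variation distance $1/2$. For any such pair, every estimator errs by at least $|N'-N|/2$ with probability at least $1/4$ under one of the two models.

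\begin{problem}\label{prob}
Given $K$, $n$ and upper bounds on $\kappa$ and $\rho$, find the smallest factor $F$ for which some estimator $\hat N(\D^\circ)$ satisfies $|\hat N/N-1|\le F\,\omega(\theta)$ with probability at least $0.9$ on every regular model $\theta$ obeying these bounds.
\end{problem}

\section{Network Scale-Up Estimator}

NSUM estimates $N$ by $n\sum_{v\in W}d(v)/(2E_S)$, where $E_S$ is the number of edges of $G(W)$. It gives every sampled vertex the same weight, but the underlying identity holds for arbitrary weights. Assign real weights $w_v$ to a subset $W_1\subset W$, and give each other vertex $u$ the score $y_u=\sum_{v\in W_1}A_{uv}w_v$. Then
\begin{equation}\label{eq:id}
\sum_{u\notin W}y_u=\sum_{v\in W_1}w_v\td(v).
\end{equation}
The total score of the unsampled vertices is therefore observed. Dividing it by the mean score in a fresh part of the sample estimates $N-n$. With equal weights this is essentially an induced-edge estimator of \cite{kbm}. It is accurate when the scores are nearly constant, so we will learn weights that make them so.

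\section{Main Results}

\subsection{Labelled Samples}

For $h\in\mathbb R^K$ write $\|h\|^2=\sum_in_ih_i^2$ and $\|h\|_s^2=\sum_in_is_ih_i^2$. Let $B$ be the stochastic matrix with entries $B_{ij}=n_jp_{ij}/s_i$, and define
\[
I(\theta)=\min\Big\{1+\rho^2n+(1+\rho^2\kappa)\|h-\one\|^2+\|Bh\|_s^2\ :\ \sum_i\pi_ih_i=1\Big\}.
\]
The vector $h$ describes a change of the block sizes. The term $\|h-\one\|^2$ accounts for the sampled types, $\|Bh\|_s^2$ for the sampled edges, and the terms containing $\rho^2$ for the spread of the degrees.

\begin{thm}\label{thm:lab}\pia
For every $K$ there are constants $C_0,c,n_0>0$ such that, for $n\ge n_0$, every regular $K$-block model satisfies $\omega(\theta)\ge c/\sqrt{I(\theta)}$.
\end{thm}

\subsection{Unlabelled Samples}

Algorithm~\ref{alg} takes the weight of a vertex to be, roughly, the average of coefficients $\alpha_u$ attached to its neighbors. It penalizes the variation of these coefficients in proportion to the observed degree ratio. Constant coefficients give nearly equal weights, as in NSUM. The objective is quadratic, so the algorithm solves one linear system of order $\lfloor n/5\rfloor$. It is not given $K$, $\kappa$ or $\rho$. If the system is singular or the last denominator vanishes, the output is arbitrary.

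\begin{algorithm}[t]
\small
\begin{algorithmic}[1]
\REQUIRE Unlabelled data $\D^\circ$; a sufficiently large absolute constant $C_1$
\ENSURE Estimate $\hat N$ and precision $J$
\STATE Split the first $5m$ draws into consecutive parts $W_0,\dots,W_4$ of size $m=\lfloor n/5\rfloor$.
\STATE For $v\in W_1$ let $z_v=1+\sum_{u\in W_0}A_{uv}$. Let $\lambda=C_1\max_v z_v/\min_v z_v$.
\STATE For $\alpha\in\mathbb R^{W_2}$ with mean $\bar\alpha$, define
\begin{gather*}
w_v=\frac1{z_v}\sum_{u\in W_2}A_{uv}\alpha_u\quad(v\in W_1),\qquad
y_u=\sum_{v\in W_1}A_{uv}w_v\quad(u\notin W_1),\\
\bar y=\frac1m\sum_{u\in W_3}y_u,\qquad
Q(\alpha)=\sum_{v\in W_1}z_vw_v^2+\lambda\sum_{u\in W_2}(\alpha_u-\bar\alpha)^2.
\end{gather*}
\STATE Let $\hat\alpha$ maximize $2m\bar y-\sum_{u\in W_3}(y_u-\bar y)^2-Q(\alpha)$, and let $J$ be the maximum.
\STATE With the weights and scores of $\hat\alpha$, let $\hat N=n+m\sum_{v\in W_1}w_v\td(v)\big/\sum_{u\in W_4}y_u$.
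\end{algorithmic}
\caption{Network size estimation without labels\label{alg}}
\end{algorithm}

\begin{thm}\label{thm:upper}\pia
For every $K$ there are constants $C,n_0$ such that the following holds for $n\ge n_0$ and every regular $K$-block model. With probability at least $0.9$,
\[
|\hat N/N-1|\le C/\sqrt J\qquad\text{and}\qquad I(\theta)\le C\Phi^2J.
\]
On this event, Theorem~\ref{thm:lab} gives $|\hat N/N-1|\le C'\Phi\,\omega(\theta)$, where $C'$ depends only on $K$.
\end{thm}

The first inequality is an error bound computed from the data. The second is proved by turning the residuals of the fit into a vector $h$. Thus a poor fit exhibits a change in network size that is hard to detect even with labels.

\subsection{Sharpness}

\begin{thm}\label{thm:sharp}\pia
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $\kappa\ge4$ and $\rho\le1/2$ satisfy $n\rho\ge\max\{\kappa^3,\log^4n\}$, and put $\Phi=\kappa^{1/4}+\rho\sqrt\kappa$. There are two regular six-block models, with degree ratio at most $\kappa$ and edge probabilities at most $\rho$, such that:
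\begin{enumerate}
\item[(a)] Their laws of $\D^\circ$ are within total variation distance $1/10$, and their sizes differ by at least $c/\sqrt{\kappa n}$ times the larger size.
\item[(b)] Both have $\omega\le C/(\Phi\sqrt{\kappa n})$. Moreover, there is an interval computed from $\D$ that contains $N$ with probability at least $0.9$ under every six-block model, and that has length at most $CN/(\Phi\sqrt{\kappa n})$ with probability at least $0.9$ under each of the two.
\end{enumerate}
\end{thm}

By (a), every label-free estimator has relative error at least $c/(2\sqrt{\kappa n})$ with probability at least $0.45$ under one of the two models. Hence, for $K=6$ and in this range, the answer to Problem~\ref{prob} is
\[
F=\Theta\big(\kappa^{1/4}+\rho\sqrt\kappa\big).
\]
Part (b) shows that a labelled procedure actually achieves this gain. Taking $\rho=1/2$ and $\kappa=(n/2)^{1/3}$ gives the rates $n^{-5/6}$ and $n^{-2/3}$.

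\section{Example}\label{sec:ex}

The networks of Theorem~\ref{thm:sharp} are bipartite. Types $1,\dots,4$ are \emph{ordinary} and types $5,6$ are \emph{hubs}. Set
\[
p=\frac\rho8,\qquad \beta=\frac4\kappa,\qquad \epsilon^2=\frac1{\sqrt\kappa\,n\beta p},\qquad
\delta\in\Big\{0,\ \frac{c_*}{\sqrt{n\beta}}\Big\},
\]
where $c_*$ is a small absolute constant. The two values of $\delta$ give the two models. Let $M$ be an integer that is sufficiently large given $n,\kappa,\rho$, and put
\[
N_1=\dots=N_4=M,\qquad N_5=\lfloor(1+\delta)\beta M\rfloor,\qquad N_6=\lfloor2(1-\delta)\beta M\rfloor.
\]
Let $(q_5,q_6)=(2p,p)$ and $(\epsilon_5,\epsilon_6)=(\epsilon/(1+\delta),\,-\epsilon/(1-\delta))$. The nonzero edge probabilities are, for $j=5,6$,
\begin{align*}
p_{1j}&=q_j(1+\epsilon_j),&p_{2j}&=q_j(1-\epsilon_j),&
p_{3j}&=q_j(1+\eta),&p_{4j}&=q_j(1-\eta).
\end{align*}
Here $\eta=\sigma\sqrt{2\gamma}/\mu$, where
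\[
\mu=4\beta pM,\qquad \sigma^2=\mu\Big(1-\frac{3p}2\Big),\qquad \gamma=\frac{p\delta}{2-3p}.
\]

The idea is as follows. Increasing $\delta$ replaces pairs of type-$6$ hubs by single hubs of twice the degree. The network shrinks, but the mean degree of the ordinary vertices is preserved. Counting sampled hubs detects the change only when $\delta$ exceeds $1/\sqrt{n\beta}$ in order of magnitude.

Labels provide two better tests. First, types $1$ and $2$ have slightly different preferences among the hubs, so their mean degrees give two equations for $N_5$ and $N_6$. Without labels these preferences cancel to first order. Second, the variance of the degrees within an ordinary block falls by a fraction of about $\gamma$. Without labels this is concealed by the small difference between the mean degrees of types $3$ and $4$, which restores the variance of the pooled degrees. The first test gains a factor $\kappa^{1/4}$ and the second a factor $\rho\sqrt\kappa$.

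\section{Conclusion}

In regular models with a fixed number of blocks, the labels assumed in \cite{ckc} can be dropped at the cost of a factor $O(\kappa^{1/4}+\rho\sqrt\kappa)$ in the error for $N$. For comparable degrees the cost is a constant. With hubs it can be polynomial in $n$, and no amount of computation removes it. Our lower bound uses six blocks, large populations and $n\rho\ge\max\{\kappa^3,\log^4n\}$. We have not determined the price for larger degree ratios, for a growing number of blocks, or for samples in which many vertices have no sampled neighbor.

\newpage
\section*{Appendix}
\subsection*{Table of Notation}

\begin{center}\small
\begin{tabular}{|c|l|c|l|}\hline
$N,\ N_i$ & Network and block sizes & $\kappa$ & $\max_i s_i/\min_i s_i$\\\hline
$n,\ V_i$ & Sample size and type counts & $\rho$ & Largest edge probability\\\hline
$\pi_i,\ n_i$ & $N_i/N$ and $n\pi_i$ & $B_{ij}$ & $n_jp_{ij}/s_i$\\\hline
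$s_i$ & $\sum_jn_jp_{ij}$ & $\|h\|^2$ & $\sum_in_ih_i^2$\\\hline
$\td(v)$ & Pendant degree & $\|h\|_s^2$ & $\sum_in_is_ih_i^2$\\\hline
\end{tabular}
\end{center}

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $K$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly over regular models. Squares and absolute values of vectors are taken coordinatewise. For probability mass functions, $H^2(f,g)=\sum_x(\sqrt{f(x)}-\sqrt{g(x)})^2$. Total variation is at most $H$. Also, $H^2$ is subadditive over products and is at most the Kullback--Leibler (KL) divergence.

Since $n_is_iB_{ij}$ is symmetric and $s_i\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:B1}
\|Bh\|_s\le\|h\|_s,\qquad \|h\|\le\|h\|_s,\qquad \sum_in_i(Bh^2)_i\le\|h\|_s^2.
\end{equation}
The numbers $\sum_in_iB_{ij}$ sum over $j$ to $n$, and each is at most $n_js_j/\min_is_i$. Using $h_j^2\le2+2(h_j-1)^2$, we obtain
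\begin{equation}\label{eq:B2}
\sum_in_iB_{ij}\le\kappa n_j,\qquad \sum_in_i(Bh^2)_i\le2n+2\kappa\|h-\one\|^2.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:lab}}

We first compare two degree distributions. The use of differences of binomial laws is in the spirit of Krawtchouk expansions \cite{roos}.

\begin{lem}\label{lem:pb}
Let $f_0,f_1$ be the laws of two sums of independent Bernoulli variables, with parameters $p_l,p_l'\in[0,3/4]$ and means $\mu,\mu'\ge\nu\ge1$. For an absolute constant $c_0>0$,
\[
H^2(f_0,f_1)\lesssim\frac{(\mu-\mu')^2}{\nu}+\frac{\big(\sum_l|p_l^2-p_l'^2|\big)^2}{\nu^2}+(\mu+\mu')e^{-c_0\nu}.
\]
\end{lem}

\begin{proof}
Write $\nabla g(x)=g(x)-g(x-1)$. Let $g$ be the law of any Bernoulli sum with parameters at most $3/4$ and mean at least $\nu-1$. We claim that for $r=1,2$ there is a decomposition
\begin{equation}\label{eq:dec}
\nabla^rg=a+b,\qquad \sum_x\frac{a(x)^2}{g(x)}\lesssim\nu^{-r},\qquad \sum_x|b(x)|\lesssim e^{-c_0\nu},
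\end{equation}
with $a=0$ wherever $g=0$. For $\nu\le4$ take $a=0$, so assume $\nu>4$.

Let $\xi_l$ be independent Bernoulli$(3/4)$ variables and let $g_k$ be the law of $\xi_1+\dots+\xi_k$. Then
\[
\e\Big[\prod_{l\le r}(\xi_l-\tfrac34)\,1\{\xi_1+\dots+\xi_{k+r}=x\}\Big]=(-\tfrac3{16})^r\,\nabla^rg_k(x).
\]
By symmetry, the product may be replaced by its average over all $r$-subsets of the $k+r$ variables. This average has second moment $(3/16)^r/\binom{k+r}r$. Conditional Jensen's inequality gives $\sum_x(\nabla^rg_k)^2/g_{k+r}\lesssim k^{-r}$. For $x\le7k/8$ we have $g_{k+r}(x)\le2^rg_k(x)$, and the sum of $|\nabla^rg_k(x)|$ over $x>7k/8$ is exponentially small in $k$. Thus \eqref{eq:dec} holds for $g_k$ whenever $k\ge\nu/2$.

By thinning, $g=\e g_Z$, where $Z$ is the Bernoulli sum with all parameters multiplied by $4/3$. We have $\e Z\ge\nu$, so $\Pr[Z<\nu/2]\le e^{-\nu/8}$. Put these terms of the mixture into $b$. The claim follows from convexity of $(a,g)\mapsto a^2/g$.

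Now interpolate the parameters linearly, obtaining $p_l(t)$ and $f_t$. Let $f_{t,l}$ be the law with summand $l$ omitted. Then $f_t=f_{t,l}-p_l(t)\nabla f_{t,l}$ and $f_t\ge f_{t,l}/4$. Consequently,
\[
\partial_tf_t=-\sum_l(p_l'-p_l)\nabla f_{t,l}
=-(\mu'-\mu)\nabla f_t-\sum_l(p_l'-p_l)p_l(t)\nabla^2f_{t,l}.
\]
Note that $|p_l'-p_l|p_l(t)\le|p_l^2-p_l'^2|$. By \eqref{eq:dec}, $\partial_tf_t=a_t+b_t$, where, up to constants, $\sum_xa_t^2/f_t$ is bounded by the first two terms in the lemma and $\sum_x|b_t|$ by the third. Put $\zeta(x)=\int_0^1|b_t(x)|\,dt$. Integrating the derivative of $\sqrt{f_t+\zeta}$ gives, pointwise,
\[
|\sqrt{f_1}-\sqrt{f_0}|\le\int_0^1\frac{|a_t|}{2\sqrt{f_t}}\,dt+3\sqrt\zeta.
\]
Minkowski's inequality finishes the proof.
\end{proof}

\textbf{The alternative model.} Let $h$ attain $I=I(\theta)$, and put $\tau=c/\sqrt I$ with $c\le1/100$. We choose $c$ small, then $C_0$ large, then $n_0$ large. Hidden constants do not depend on these choices. Testing the minimum at $\one$ and using \eqref{eq:reg} gives $I\le\min\{n^2,2N^2/C_0\}$. Hence $\tau\ge c/n$, and we may assume $N\tau\ge4K$.

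Let $x=\sum_i\pi_i/s_i$ and $g_i=\sqrt{I/(nx)}/s_i$. Then $\|g\|_s^2=I$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:gain}
\sum_i\pi_ig_i=\sqrt{Ix/n}\ge\Big|\sum_i\pi_i(Bh)_i\Big|.
\end{equation}
Set $a=\tau(h+g)$ and $b=Ba$. By \eqref{eq:B1}, $\|a-\tau\one\|\le2c$ and $\|b\|_s\le2c$. In particular $|a_i|,|b_i|\le3c$. Define $\theta'$ by letting $N_j'$ be a nearest integer to $N_j(1+a_j)(1+b_j)$ and
\[
p_{ij}'=\frac{p_{ij}}{(1+b_i)(1+b_j)}\le\frac34.
\]
Before rounding, this change preserves $d_i:=\sum_jN_jp_{ij}=Ns_i/n$ exactly:
\begin{equation}\label{eq:pres}
\sum_jN_j(1+a_j)(1+b_j)p_{ij}'=d_i\,\frac{1+(Ba)_i}{1+b_i}=d_i.
\end{equation}

Write $k_j=N_j'/N_j-1=a_j+b_j+a_jb_j+O(1/N_j)$ and $\bar k=\sum_j\pi_jk_j=N'/N-1$. By \eqref{eq:gain} and $Bg\ge0$, we have $\sum_j\pi_j(a_j+b_j)\ge\tau$. Also $|\sum_j\pi_ja_jb_j|\le\|a\|\|b\|/n\le6c\tau$, and rounding contributes at most $\tau/8$. Thus $\bar k\ge\tau/2$. It remains to show that the two laws of $\D$ are within distance $1/2$.

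\textbf{Labels.} Reveal the labels one at a time. Let $V_j(t)$ be the counts after $t$ draws, and stop if some $V_j(t)>0.6N_j$. Under $\theta$, with probability $1-o(1)$, all $V_j\le1.2n_j\le0.6N_j$, so stopping does not occur.

Before stopping, the next label is $j$ with probability at most $2\pi_j$ under $\theta$. The ratio of its probabilities under $\theta'$ and $\theta$ is
\[
\frac{1+k_jr_j}{1+\bar kr},\qquad r_j=\frac{N_j}{N_j-V_j(t)}\le\frac52,\qquad r=\frac N{N-t}\le2.
\]
This ratio lies in $[1/2,2]$ and differs from $1$ by
$O\big(|k_j-\bar k|+\bar k\,|V_j(t)/N_j-t/N|\big)$. The variance of $V_j(t)/N_j$ is at most $1/n_j$. By the chain rule, the KL divergence between the stopped sequences is therefore
\[
\lesssim\|k-\bar k\one\|^2+\bar k^2\le\|k-\tau\one\|^2+\bar k^2\lesssim c^2+o(1).
\]
So the label sequences are within total variation distance $O(c)+o(1)$.

\textbf{Edges and degrees.} Fix labels with all $V_j\le1.2n_j$. Given the labels, the sampled edges and the pendant degrees are all independent. The KL divergence of the sampled edges is
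\[
\lesssim\sum_{i,j}n_in_jp_{ij}(b_i^2+b_j^2)=2\|b\|_s^2\lesssim c^2.
\]
A type-$i$ pendant degree is a sum of independent $\mathrm{Bin}(N_j-V_j,p_{ij})$ variables under $\theta$, and similarly under $\theta'$. Its two means $\mu_i,\mu_i'$ are of order $d_i\ge s_i$. Put $e_i=|b_i|+(B|b|)_i$, so that $\|e\|_s\le4c$. By \eqref{eq:pres},
$|\mu_i-\mu_i'|\lesssim\sum_jp_{ij}+s_ie_i$.
Since $(\sum_jp_{ij})^2\le d_i\sum_jp_{ij}/N_j$, we get
\[
\sum_i n_i\frac{(\mu_i-\mu_i')^2}{d_i}\lesssim\sum_j\frac{s_j}{N_j}+\|e\|_s^2\lesssim\frac1{C_0}+c^2.
\]

Pair the Bernoulli summands within each block, padding with zeros. Then
$\sum_l|p_l^2-p_l'^2|\lesssim\rho d_i(e_i+(B|k|)_i)$.
We have $|k_j|\lesssim\tau|h_j|+\tau g_j+|b_j|+1/N_j$. Apply \eqref{eq:B2} to $h$ and \eqref{eq:B1} to the other three vectors to obtain
\[
\rho^2\sum_in_i\big(e_i^2+(Bk^2)_i\big)
\lesssim\tau^2\rho^2(n+\kappa\|h-\one\|^2)+c^2+\frac1{C_0}
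\lesssim c^2+\frac1{C_0}.
\]
The exponential terms in Lemma~\ref{lem:pb} sum to $o(1)$, since $d_i\ge\log^2n$. The conditional laws therefore have $H^2\lesssim c^2+1/C_0+o(1)$. For our choice of constants the laws of $\D$ are within distance $1/2$, and $\omega(\theta)\ge\tau/2$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

We intersect seven events, each of conditional probability at least $0.99$, and one event of probability $1-o(1)$.

\textbf{Counts and degrees.} Let $V_j^{(r)}$ be the number of type-$j$ vertices in $W_r$. By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:counts}
\sum_{r=0}^3\sum_j(V_j^{(r)}-m\pi_j)^2/n_j\lesssim1.
\end{equation}
Condition on sets $W_0,\dots,W_3$ satisfying this. Then $V_j^{(r)}=(1+o(1))n_j/5$. By Chernoff's bound, with probability $1-o(1)$, each $v\in W_1$ has $(1+o(1))s_{t(v)}/5$ neighbors in each of $W_0$ and $W_2$, and each $u\in W_3$ has $(1+o(1))s_{t(u)}/5$ neighbors in $W_1$. In particular, $z_v\asymp s_{t(v)}$, $\lambda=(1+o(1))C_1\kappa\ge\kappa$, and $Q$ is positive definite.

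Maximizing the quadratic objective shows that
\begin{equation}\label{eq:J}
J=m\bar y=\sum_{W_3}(y_u-\bar y)^2+Q(\alpha)\qquad\text{at }\alpha=\hat\alpha,
\end{equation}
and that $J\ge(m\bar y)^2/(\sum_{W_3}(y_u-\bar y)^2+Q(\alpha))$ for every $\alpha\ne0$. At $\alpha=\one$ all weights are $1+o(1)$. The numerator is then of order $\|\one\|_s^4$ and the denominator is $O(\|\one\|_s^2\max_is_i)$. Hence, with an absolute hidden constant,
\begin{equation}\label{eq:floor}
J\gtrsim n/\kappa\ge\log^2n.
\end{equation}

\textbf{Noise in the fitted scores.} Put $\nu_j=\sum_{v\in W_1}p_{j,t(v)}w_v$, and let $e_u=y_u-\nu_{t(u)}$ for $u\in W_3$. Both are linear in $\alpha$. For $U\subseteq W_3$ define
\[
\Gamma_U=\sup_{\alpha\ne0}\Big(\sum_{u\in U}e_u\Big)^2\Big/Q(\alpha).
\]
Condition on the edges from $W_1$ to $W_0\cup W_2$. Let $X$ be the $W_1\times W_2$ matrix with entries $A_{uv}/\sqrt{z_v}$. Then $\Gamma_U=\zeta^\top S\zeta$, where
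\[
\zeta_v=\sum_{u\in U}\frac{A_{uv}-p_{t(u)t(v)}}{\sqrt{z_v}},\qquad
S=X\big(X^\top X+\lambda(\mathrm{Id}-\one\one^\top/m)\big)^{-1}X^\top.
\]
The $\zeta_v$ are independent and centered, with variances $O(1)$. Let $S_0=X(X^\top X+\lambda\,\mathrm{Id})^{-1}X^\top$. We have $0\preceq S_0\preceq S\preceq\mathrm{Id}$, and $S-S_0$ has rank at most one, so its trace is at most one. Also $S_0\preceq XX^\top/\lambda$, and the diagonal of $XX^\top$ is $O(1)$. Thus, with an absolute constant,
\[
\e\,\Gamma_U\lesssim1+\lambda^{-1}\sum_v\operatorname{Var}\zeta_v.
\]

For $U=W_3$ this is $O(1+n/\lambda)$. By Markov's inequality and \eqref{eq:floor}, a large absolute $C_1$ ensures $\Gamma_{W_3}\le J/16$ with probability at least $0.99-o(1)$.

When $U$ is the set of type-$j$ vertices of $W_3$, \eqref{eq:B2} gives $\sum_v\operatorname{Var}\zeta_v\lesssim\sum_in_iB_{ij}\le\kappa n_j$. So with probability at least $0.99$, $\Gamma_U\lesssim n_j$ for all $j$. Writing $\bar e_j$ for the mean of $e_u$ over this set, we conclude that $\|\bar e\|^2\lesssim Q(\alpha)$ for all $\alpha$.

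\textbf{The error bound.} In this step $\alpha=\hat\alpha$. The type-$j$ mean of $y_u$ in $W_3$ is $\nu_j+\bar e_j$. By \eqref{eq:J} and the preceding bounds,
\begin{equation}\label{eq:nu}
\|\nu-\bar y\one\|^2\lesssim J,\qquad \Big|\sum_{W_3}e_u\Big|\le J/4.
\end{equation}
Let $\pi_j^*$ be the proportion of type $j$ outside $W_0\cup\dots\cup W_3$, and let $\bar\nu=\sum_j\pi_j^*\nu_j$. Then $\pi_j^*\le2\pi_j$, and \eqref{eq:counts} implies $\sum_j(V_j^{(3)}-m\pi_j^*)^2/n_j\lesssim1$. Moreover,
\[
J-m\bar\nu=\sum_j(V_j^{(3)}-m\pi_j^*)(\nu_j-\bar y)+\sum_{W_3}e_u.
\]
The first sum is $O(\sqrt J)=o(J)$ by \eqref{eq:nu}. Hence $\bar\nu\ge J/(2m)$.

Given $W_0,\dots,W_3$ and all edges among them, each of $W_4$ and the complement of $W$ is a uniform subset of the remaining vertices, of size at least $m$. Their edges to $W_1$ have not been exposed. The mean score on either set therefore has expectation $\bar\nu$ and variance
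\[
\lesssim n^{-2}\Big(\|\nu-\bar y\one\|^2+\sum_{v\in W_1}s_{t(v)}w_v^2\Big)\lesssim J/n^2.
\]
With probability at least $0.99$, both means are $\bar\nu(1+O(J^{-1/2}))$. By \eqref{eq:id}, their ratio is $(\hat N-n)/(N-n)$. This proves the first inequality.

\textbf{Coefficients constant on blocks.} We use the following fact. If $T$ is a random nonnegative quadratic form on $\mathbb R^K$ and $\e T\le F$ for a quadratic form $F$, then with probability at least $0.99$, $T(a)\le100K\,F(a)$ for all $a$. Indeed, $T$ vanishes almost surely on the kernel of $F$, and Markov's inequality applies to its trace in an $F$-orthonormal basis of a complement.

For $a\in\mathbb R^K$ take $\alpha_u=a_{t(u)}$, write $Q(a)$ for $Q(\alpha)$, and put
\[
g_i=\sum_jV_j^{(2)}p_{ij}a_j,\qquad F_i(a)=g_i^2/s_i+(Ba^2)_i.
\]
Condition only on the vertex sets. For $v\in W_1$ of type $i$, Jensen's and Chernoff's inequalities give $\phi_i:=\e z_v^{-1}\asymp1/s_i$ and $\e z_v^{-2}\lesssim s_i^{-2}$. The sum $\sum_{u\in W_2}A_{uv}\alpha_u$ is independent of $z_v$, with mean $g_i$ and variance $O(s_i(Ba^2)_i)$. So
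\[
\e w_v=\phi_ig_i,\qquad \e[z_vw_v^2]\lesssim F_i(a),\qquad \e w_v^2\lesssim F_i(a)/s_i.
\]
The weights are independent across $v$. Let $\bar w_i$ be their mean over type $i$. Three applications of the fact give, simultaneously for all $a$,
\begin{gather}
\sum_{W_1}z_vw_v^2\lesssim\sum_in_iF_i(a),\qquad
\sum_in_is_i(\bar w_i-\phi_ig_i)^2\lesssim\sum_iF_i(a),\label{eq:forms}\\
\sum_{W_3}e_u^2+\Big(\sum_{W_3}e_u\Big)^2\lesssim\sum_{W_1}z_vw_v^2.\label{eq:forms2}
\end{gather}
For \eqref{eq:forms2} we condition also on the edges from $W_1$ to $W_0\cup W_2$.

\textbf{From residuals to a change of block sizes.} For $u\in W_3$ let $r_u=1-(y_u-\bar y)$, evaluated at $\hat\alpha$. Then $\sum r_u=m$ and $\sum(r_u-1)^2\le J$. Let $R_j$ be the sum of $r_u$ over type $j$, and set
\[
h_j=R_j/(m\pi_j),\qquad a_j=R_j/V_j^{(2)}.
\]
We have $\sum_j\pi_jh_j=1$. Cauchy--Schwarz and \eqref{eq:counts} give $\|h-\one\|^2+\|a-\one\|^2\lesssim J$. For this $a$, $g_i=\sum_jp_{ij}R_j=(m/n)s_i(Bh)_i$, so
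\[
\Xi:=\sum_in_ig_i^2/s_i\asymp\|Bh\|_s^2.
\]
From now on $w,y,e$ are evaluated at $a$. By \eqref{eq:forms}, \eqref{eq:B2} and \eqref{eq:floor},
\[
Q(a)\lesssim\Xi+n+\kappa\|a-\one\|^2\lesssim\Xi+\kappa J,\qquad
\sum_iF_i(a)\lesssim\frac{\Xi}{\log^2n}+J.
\]

The first-order condition for $\hat\alpha$ says that $\sum_{W_3}r_uy_u$ equals the $Q$-inner product of $\hat\alpha$ and $a$. Its absolute value is thus at most $\sqrt{JQ(a)}$. On the other hand,
\[
\sum_{W_3}r_uy_u=\sum_iV_i^{(1)}\phi_ig_i^2+\sum_iV_i^{(1)}(\bar w_i-\phi_ig_i)g_i+\sum_{W_3}r_ue_u.
\]
The first sum is of order $\Xi$. The second is $O(\Xi/\log n+\sqrt{\Xi J})$ by \eqref{eq:forms}. The third is $O(\sqrt{JQ(a)})$ by \eqref{eq:forms2}. Consequently
\[
\Xi\lesssim\sqrt{J(\Xi+\kappa J)},\qquad\text{which implies}\qquad \Xi\lesssim\sqrt\kappa\,J.
\]
Substitute $h$ in the definition of $I(\theta)$ and use $n\lesssim\kappa J$. We obtain $I(\theta)\lesssim(\sqrt\kappa+\rho^2\kappa)J\le\Phi^2J$. \qed

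\subsection*{Proof of Theorem~\ref{thm:sharp}}

We use the models of Section~\ref{sec:ex}, fixing $n,\kappa,\rho$ and letting $M\to\infty$. Then $\eta=O(M^{-1/2})$. The hypotheses give $n\beta\ge n^{2/3}$ and $n\beta p\ge(n\rho)^{2/3}/2\ge(\log n)^{8/3}/2$, so $\epsilon$ and $\delta$ are small. All $n_i\gtrsim n\beta$ and all $s_i\gtrsim n\beta p$. The edge probabilities are at most $\rho$, and the degree ratio tends to $2/\beta=\kappa/2$. Thus both models are regular and obey the stated bounds for large $M$. Their sizes are at most $7M$ and differ by $\delta\beta M+O(1)$, where $\delta\beta=2c_*/\sqrt{\kappa n}$ for the nonzero value of $\delta$.

\textbf{Part (a): the limit experiment.} We give the observer extra information, namely the \emph{class} of each sampled vertex: ordinary, type $5$ or type $6$. We use the fact that a sum of independent Bernoulli variables with variance $v$ is within total variation distance $O(v^{-1/2})$ of the normal variable with the same mean and variance, rounded to the nearest integer \cite[Theorem~7.1]{cgs}.

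Add an independent uniform variable on $(-1/2,1/2)$ to each pendant degree, which loses no information. Center and scale the ordinary degrees by $\mu$ and $\sigma$, and the degrees of type-$j$ hubs by $4Mq_j$ and $\sqrt M$. These transformations are the same in both models. As $M\to\infty$, the laws converge in total variation to laws in which the types are independent and, given the types, the degrees are independent normal variables, independent of $G(W)$. It suffices to show that the two limits are within distance $1/20$.

The class probabilities are proportional to $(4,\beta(1+\delta),2\beta(1-\delta))$. The class sequences therefore have KL divergence $O(n\beta\delta^2)=O(c_*^2)$. With probability $1-o(1)$ there are at most $n\beta$ sampled hubs, and we fix such a sequence. The limiting degree of a type-$j$ hub is centered with variance $4q_j-q_j^2(4+2\epsilon_j^2)$. This variance changes by a factor $1+O(\delta)$ between the models, so the hub degrees contribute $O(c_*^2)$ to the divergence.

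\textbf{Part (a): ordinary vertices.} Given the classes, the ordinary vertices contribute independent, identically distributed records, independent of the hub degrees. A record consists of the edge indicators $A_u$ to the sampled hubs $u$ and the standardized degree. Take as reference measure the product of the Bernoulli$(q_{t(u)})$ laws and $\mathcal N(0,1)$. Let $\|\cdot\|_2$ denote its $L^2$ norm.

Let $G(x,\delta)$ be the density of the product of the Bernoulli$(q_{t(u)}(1+x\epsilon_{t(u)}))$ laws and $\mathcal N(0,1+v)$, where
\[
v=-\frac{2p}{2-3p}\Big[\frac\delta2+x\epsilon+x^2\epsilon^2\Big(\frac1{1+\delta}+\frac1{2(1-\delta)}\Big)\Big].
\]
Computing $\sum_jN_jp_{ij}$ and $\sum_jN_jp_{ij}^2$ shows that types $1$ and $2$ have densities $G(1,\delta)$ and $G(-1,\delta)$. Types $3$ and $4$ have the reference edge law and degree laws $\mathcal N(\pm\sqrt{2\gamma},1-\gamma)$. Let $\psi_\delta$ be the average of their two densities. The density of a record is
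\[
f_\delta=\frac{G(1,\delta)+G(-1,\delta)}4+\frac{\psi_\delta}2=U_\delta+Y_\delta,
\]
where
\[
U_\delta=\frac{G(1,\delta)-2G(0,\delta)+G(-1,\delta)}4,\qquad Y_\delta=\frac{G(0,\delta)+\psi_\delta}2.
\]
Note that $Y_0=\psi_0=1$, and hence $f_0\ge1/2$.

To bound $U_\delta-U_0$, write $G$ using the Hermite polynomials $\mathrm{He}_k$:
\[
G(x,\delta)=\prod_u\Big(1+x\epsilon_{t(u)}\frac{A_u-q_{t(u)}}{1-q_{t(u)}}\Big)\sum_{k\ge0}\frac{v^k\,\mathrm{He}_{2k}}{2^kk!}.
\]
On the complex polydisc $|x|<2\kappa^{1/4}$, $|\delta|<1/2$, we have $|x\epsilon|\le2/\sqrt{n\beta p}$ and $|v|\le1/2$. The formula defines a holomorphic $L^2$-valued function there, with
\[
\|G\|_2^2=(1-|v|^2)^{-1/2}\prod_u\Big(1+\frac{|x\epsilon_{t(u)}|^2q_{t(u)}}{1-q_{t(u)}}\Big)
\lesssim e^{O(n\beta p\epsilon^2|x|^2)}\lesssim1.
\]
Cauchy's estimates give $\|\partial_x^2\partial_\delta G\|_2\lesssim\kappa^{-1/2}$ for $|x|\le1$ and $|\delta|\le1/4$. As $U_\delta$ is a second difference in $x$, it follows that $\|U_\delta-U_0\|_2\lesssim\delta/\sqrt\kappa$.

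The density $Y_\delta$ depends only on the degree $Z$. Under it,
\[
\e\,e^{tZ-t^2/2}=\Psi(\sqrt\gamma\,t),\qquad \Psi(x)=e^{-x^2/2}\,\frac{1+\cosh(\sqrt2x)}2=1+O(x^4).
\]
Since $|\Psi(x)|\lesssim e^{|x|^2}$ on $\mathbb C$, its Taylor coefficients satisfy $k!\,\Psi_k^2\lesssim e^{2k}$. Parseval's identity for Hermite polynomials yields
\[
\|Y_\delta-1\|_2^2=\sum_{k\ge4}k!\,\Psi_k^2\gamma^k\lesssim\gamma^4\le\delta^4.
\]
The KL divergence of $f_\delta$ from $f_0$ is at most their $\chi^2$ divergence, which is at most $2\|f_\delta-f_0\|_2^2$. All the records together therefore contribute
\[
\lesssim n\delta^2/\kappa+n\delta^4\lesssim c_*^2+c_*^4\kappa^2/n\lesssim c_*^2.
\]
The two limits are within total variation distance $O(c_*)+o(1)$. Choosing $c_*$ small proves (a).

\textbf{Part (b): the interval.} Let $L_{ij}$ and $E_{ij}$ be the numbers of sampled pairs and edges of type $(i,j)$. Let $\bar d_i$ and $S_i^2$ be the sample mean and unbiased sample variance of the type-$i$ pendant degrees. For any six-block model put
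\[
\mu_i=\sum_j(N_j-V_j)p_{ij},\qquad \sigma_i^2=\sum_j(N_j-V_j)p_{ij}(1-p_{ij}).
\]
Say that $\D$ \emph{fits} the model if, for all $i,j$, we have $V_i\le N_i$ and
\begin{gather*}
|V_i-n_i|\le C_2\sqrt{n_i},\qquad |E_{ij}-L_{ij}p_{ij}|\le C_2\sqrt{L_{ij}p_{ij}},\\
|\bar d_i-\mu_i|\le C_2\sqrt{\mu_i},\qquad |S_i^2-\sigma_i^2|\le C_2(1+\mu_i)/\sqrt{V_i},
\end{gather*}
where the last two conditions are imposed only if $V_i\ge2$. The fourth central moment of a pendant degree is at most $\sigma_i^2+3\sigma_i^4$. By Chebyshev's inequality, for a large absolute $C_2$, the data fit the true model with probability at least $0.9$, whatever that model is. Our interval is the convex hull of the sizes of all models that $\D$ fits.

We claim that if the same data fit one of our two models $\theta$ and any six-block model $\theta'$, then
\begin{equation}\label{eq:claim}
|N'/N-1|\lesssim1/(\Phi\sqrt{\kappa n}).
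\end{equation}
This bounds the length of the interval. It also bounds $\omega(\theta)$. Indeed, if the two laws of $\D$ are within distance $1/2$, then under $\theta$ the two fitting events have probabilities at least $0.9$ and $0.4$, so they intersect.

\textbf{Part (b): proof of the claim.} Let $\Lambda=n^2\beta p\ge n\kappa^2/2$. The count conditions give $V_i\asymp n_i$ and $\pi_i'\asymp\pi_i$. The edge conditions give $|\sqrt{p_{ij}'}-\sqrt{p_{ij}}|\le C_2/\sqrt{L_{ij}}$. Hence $|p_{ij}'-p_{ij}|$ is $O(p/\sqrt\Lambda)$ between ordinary vertices and hubs, $O(\beta p/\Lambda)$ between ordinary vertices, and $O(p/(\beta\Lambda))$ between hubs. Put $d_i=\sum_jN_jp_{ij}$, which is of order $\beta pM$ for ordinary types and $pM$ for hubs. In every row,
\begin{equation}\label{eq:row}
\sum_j\pi_j'|p_{ij}'-p_{ij}|\lesssim\frac{d_i}{N\sqrt\Lambda}.
\end{equation}
The conditions on $\bar d_i$ give $|\sqrt{\mu_i'}-\sqrt{\mu_i}|\le C_2$, so $d_i'=d_i+O(\sqrt M+n)$. By \eqref{eq:row}, $d_i'/N'\asymp d_i/N$, and therefore $N'\asymp N\asymp M$. With $\Delta_j=N_j'-N_j$, it follows for large $M$ that
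\begin{equation}\label{eq:lin}
\Big|\sum_jp_{ij}\Delta_j\Big|\lesssim d_i/\sqrt\Lambda\qquad\text{for all }i.
\end{equation}

Since $\eta M=O(\sqrt M)$, rows $j=5,6$ of \eqref{eq:lin} give
\[
|\Delta_1+\dots+\Delta_4+\epsilon_j(\Delta_1-\Delta_2)|\lesssim M/\sqrt\Lambda.
\]
The numbers $\epsilon_5,\epsilon_6$ have opposite signs, so a convex combination gives $|\Delta_1+\dots+\Delta_4|\lesssim M/\sqrt\Lambda$. Rows $3$ and $1$ give
\[
|2\Delta_5+\Delta_6|\lesssim\beta M/\sqrt\Lambda,\qquad
|2\epsilon_5\Delta_5+\epsilon_6\Delta_6|\lesssim\beta M/\sqrt\Lambda.
\]
Solving these two relations and using $\epsilon^2\Lambda=n/\sqrt\kappa$, we obtain
\[
|\Delta_5|+|\Delta_6|\lesssim\beta M\kappa^{1/4}/\sqrt n.
\]

Next, $\sum_jN_jp_{3j}^2=\mu_3-\sigma_3^2+O(n)$ in each model. The conditions on $\bar d_3$ and $S_3^2$, together with \eqref{eq:row} and $\Lambda\ge n$, give $|\sum_jp_{3j}^2\Delta_j|\lesssim d_3/\sqrt n$. That is, $|4\Delta_5+\Delta_6|\lesssim\beta M/(p\sqrt n)$. Combining this with the bound on $2\Delta_5+\Delta_6$ yields
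\[
|\Delta_5|+|\Delta_6|\lesssim\beta M/(\rho\sqrt n).
\]
Finally, $\Lambda^{-1/2}\lesssim\beta/\sqrt n$, so
\[
\Big|\frac{N'}N-1\Big|\lesssim\frac{\min\{\kappa^{1/4},1/\rho\}}{\kappa\sqrt n}
=\frac1{\sqrt{\kappa n}\,\max\{\kappa^{1/4},\rho\sqrt\kappa\}}.
\]
This proves \eqref{eq:claim} and the theorem. \qed

\end{document}
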